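# A Short Convergence Proof of the Structure-Preserving Doubling Algorithm for M-Matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Guo, Lin and Xu on the monotone and quadratic convergence of the doubling algorithm for the Riccati equation associated with a nonsingular M-matrix. The four iterates form one matrix, which satisfies one linear relation. Under the sign conditions of the theorem, a two-line rearrangement of this relation shows both that the next step exists and that it squares the error factor. As a supplement, we show that for a nonsingular M-matrix the algorithm converges quadratically for every positive Cayley parameter, with no claim of monotonicity in that generality.

**Keywords:** nonsymmetric algebraic Riccati equation, M-matrix, minimal nonnegative solution, doubling transformation.

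**AMS(MOS) Subject Classifications:** 15A24, 65F10, 65H10.

## 1 Introduction

This paper concerns the structure-preserving doubling algorithm (SDA) for the nonsymmetric algebraic Riccati equation (NARE) and its dual,

$$XCX-XD-AX+B=0,\qquad YBY-YA-DY+C=0. \tag{1.1}$$

Here $X\in\mathbb R^{m\times n}$, $Y\in\mathbb R^{n\times m}$, and the coefficients form an M-matrix

$$\mathcal K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}.$$

Such equations arise in transport theory and in the study of Markov chains and fluid queues, where the minimal nonnegative solutions are wanted (see [2, 3]).

Guo, Lin and Xu [4] proved that, if $\mathcal K$ is nonsingular and a parameter $\gamma$ is suitably chosen, then SDA is well defined and converges monotonically and quadratically to these solutions. Their result was extended in [5, 6, 7], and a probabilistic interpretation was given in [8]. The proofs known to us have two separate parts. The first obtains error formulas by constructing a doubling transformation of a matrix pencil and applying it to two deflating subspaces (see [9, 10] for recent accounts). The second shows that the matrices $I-G_kH_k$ and $I-H_kG_k$ inverted by the algorithm are nonsingular. This is done in [4] by comparison with auxiliary M-matrices, in [5, 7] by a bound on the spectral radius of $XY$, and in [3, 11] by carrying a positive vector attached to $\mathcal K$ through the iteration.

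In this paper one computation replaces both parts. We follow the single relation

$$P_k\,(I+Z\Sigma^{2^k})=Z+\Sigma^{2^k}, \tag{1.2}$$

where $P_k$ contains the four iterates, $Z$ contains $X$ and $Y$, and $\Sigma$ is a fixed block diagonal matrix. Its four blocks are the known error formulas. When they are kept together, the passage from $k$ to $k+1$ is the elimination of one unknown from two equations. Moreover, the equation solved for that unknown itself shows that its coefficient is a nonsingular M-matrix. We therefore need no pencils, no comparison of M-matrices, no bound on $XY$ and no second argument for the dual equation. One of the three hypotheses in [4] is not needed either.

Several ingredients are borrowed. The matrix $P_k$, the compact formula for $P_0$ and the view of a step as a Schur complement come from Nguyen and Poloni [3] (see also [12]), whose work is the closest to ours. Writing two Riccati equations as one equation for an off-diagonal matrix is standard in operator theory [13]. Formulas resembling (1.2), for the sum of a reflection and a transmission matrix, are familiar in radiative transfer (see, e.g., [14]). Our contribution is the argument of Theorem 2.1.

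Inequalities between matrices or vectors are entrywise, $e$ is a vector of ones, and $\rho(\cdot)$ is the spectral radius. An *M-matrix* is a matrix $sI-Q$ with $Q\ge0$ and $\rho(Q)\le s$. It is a *nonsingular M-matrix* if $\rho(Q)<s$, and its eigenvalues then have positive real parts.

Section 2 treats one doubling step and proves two known background results. Section 3 contains the convergence theorems, and Section 4 gives an exact example.

## 2 The doubling transformation and basic results

Partition all matrices of order $n+m$ like $\mathcal K$. Call a matrix *even* if it is block diagonal, and *odd* if its diagonal blocks vanish. Every matrix is uniquely the sum of an even and an odd part, and products obey the usual rule of parity. Write

$$P=\Phi+N,\qquad \Phi=\begin{pmatrix}E&0\\0&F\end{pmatrix},\qquad N=\begin{pmatrix}0&G\\H&0\end{pmatrix}.$$

If $I-N$ is nonsingular, the *doubling transformation* of $P$ is

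$$\widehat P=N+\Phi(I-N)^{-1}\Phi. \tag{2.1}$$

Its even and odd parts are denoted by $\widehat\Phi$ and $\widehat N$. When $\rho(N)<1$, we have $(I-N)^{-1}=(I-N^2)^{-1}(I+N)$ with $N^2=\operatorname{diag}(GH,HG)$, so that

$$\widehat P=\begin{pmatrix}E(I-GH)^{-1}E&G+E(I-GH)^{-1}GF\\ H+F(I-HG)^{-1}HE&F(I-HG)^{-1}F\end{pmatrix}. \tag{2.2}$$

We use one textbook fact about nonnegative matrices (see [1]).

**Lemma 2.1.** *Let $Q\ge0$ and $s>0$. Then $\rho(Q)<s$ if and only if $(sI-Q)x>0$ for some $x\ge0$. In that case $x>0$ and $(sI-Q)^{-1}\ge s^{-1}I$.*

*Proof.* If $sx>Qx\ge0$, then $x>0$, and $Q$ has norm less than $s$ in the maximum norm weighted by $x$. If $\rho(Q)<s$, then $(sI-Q)^{-1}=\sum_{j\ge0}s^{-j-1}Q^j\ge s^{-1}I$, and we may take $x=(sI-Q)^{-1}e$. ∎

The next theorem is the whole induction step.

**Theorem 2.1.** *Let $Z$ be odd, let $\Sigma$ be even, and suppose that $P=\Phi+N$ satisfies*

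$$P(I+Z\Sigma)=Z+\Sigma. \tag{2.3}$$

*(i) If $I-N$ is nonsingular, then $\widehat P(I+Z\Sigma^2)=Z+\Sigma^2$.*

*(ii) If $P,Z,\Sigma\ge0$ and $\Phi e>0$, then $\rho(N)<1$, $\widehat N\ge N$, $\widehat P\ge0$ and $\widehat\Phi e>0$.*

*Proof.* The even and odd parts of (2.3) are

$$\Phi+NZ\Sigma=\Sigma,\qquad N+\Phi Z\Sigma=Z. \tag{2.4}$$

Add to each equation the other one multiplied on the right by $\Sigma$. With $U=\Sigma+Z\Sigma$, this gives

$$\Phi(I+Z\Sigma^2)+NU=U, \tag{2.5}$$

$$N(I+Z\Sigma^2)+\Phi U=Z+\Sigma^2. \tag{2.6}$$

(i) By (2.5), $U=(I-N)^{-1}\Phi(I+Z\Sigma^2)$. Substitute this into (2.6).

(ii) We have $Ue\ge0$, and (2.5) gives $(I-N)Ue\ge\Phi e>0$. By Lemma 2.1, $\rho(N)<1$ and $(I-N)^{-1}\ge I$. Hence $\widehat P\ge N+\Phi^2\ge0$, so $\widehat N\ge N$ and $\widehat\Phi e\ge\Phi(\Phi e)>0$. ∎

**Remark 2.1.** For stochastic $P$, Nguyen and Poloni [3, Theorem 4.2] use the identity $(I-N)e=\Phi e$, after showing separately that doubling preserves stochasticity. Equation (2.5) plays a similar role, but it comes from the error relation itself.

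We now write (1.1) in the same notation. Put

$$\Delta=\begin{pmatrix}D&0\\0&A\end{pmatrix},\qquad \Gamma=\begin{pmatrix}0&C\\B&0\end{pmatrix},\qquad Z=\begin{pmatrix}0&Y\\X&0\end{pmatrix},$$

so that $\mathcal K=\Delta-\Gamma$. The equations (1.1) are the two off-diagonal blocks of

$$Z\Gamma Z-Z\Delta-\Delta Z+\Gamma=0. \tag{2.7}$$

Let $R=D-CX$, $\Lambda=A-BY$ and $\Omega=\Delta-\Gamma Z=\operatorname{diag}(R,\Lambda)$. Then (2.7) says that $\Delta Z-\Gamma=-Z\Omega$, that is,

$$\mathcal K(I+Z)=(I-Z)\Omega. \tag{2.8}$$

The following result of C.-H. Guo supplies the setting of the convergence theorem and is quoted without proof in [4]. For completeness we include his fixed-point argument (see [2, 7]), adapted to (2.7).

**Theorem 2.2** ([2])**.** *If $\mathcal K$ is a nonsingular M-matrix, then the equations (1.1) have minimal nonnegative solutions $X$ and $Y$, and the corresponding $R$ and $\Lambda$ are nonsingular M-matrices.*

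*Proof.* Choose $v>0$ with $\mathcal Kv>0$, and $s>0$ with $L=sI-\Delta\ge0$. Equation (2.7) reads $Z=f(Z)$, where

$$f(Z)=(\Gamma+LZ+ZL+Z\Gamma Z)/(2s)$$

is an order-preserving map on the nonnegative odd matrices. If such a matrix satisfies $Zv\le v$, then

$$2s\,f(Z)v\le(I+Z)(L+\Gamma)v\le s(I+Z)v\le2sv.$$

Thus $0,f(0),f(f(0)),\dots$ increases to a solution $Z$ with $Zv\le v$. The sequence stays below every nonnegative odd solution, so the blocks of $Z$ are the minimal solutions. Finally, $\Omega=sI-(L+\Gamma Z)$ satisfies $\Omega v\ge\mathcal Kv>0$, and Lemma 2.1 applies. ∎

## 3 Convergence of the SDA algorithm for the NARE

Let $\mathcal K$ be an M-matrix and let $\gamma>0$. By Lemma 2.1, $(\gamma I+\mathcal K)^{-1}\ge0$. The starting matrices are defined by

$$P_0=\begin{pmatrix}-E_0&G_0\\H_0&-F_0\end{pmatrix}=(\gamma I-\mathcal K)(\gamma I+\mathcal K)^{-1}=2\gamma(\gamma I+\mathcal K)^{-1}-I. \tag{3.1}$$

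In particular, $G_0,H_0\ge0$. These are the starting matrices of [4], since block inversion gives

$$E_0=I-2\gamma V_\gamma^{-1},\quad F_0=I-2\gamma W_\gamma^{-1},\quad G_0=2\gamma D_\gamma^{-1}CW_\gamma^{-1},\quad H_0=2\gamma W_\gamma^{-1}BD_\gamma^{-1},$$

where $A_\gamma=A+\gamma I$, $D_\gamma=D+\gamma I$, $W_\gamma=A_\gamma-BD_\gamma^{-1}C$ and $V_\gamma=D_\gamma-CA_\gamma^{-1}B$.

**Algorithm SDA** ([4])**.** For $k=0,1,2,\dots$, compute

$$\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,&\quad G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,&\quad H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}$$

For $k\ge1$ put $P_k=\begin{pmatrix}E_k&G_k\\H_k&F_k\end{pmatrix}$. For $k\ge0$ let $\Phi_k$ and $N_k$ be the even and odd parts of $P_k$. By (2.2), if $\rho(N_k)<1$, then step $k$ is well defined and $P_{k+1}=\widehat{P_k}$. This includes $k=0$, because (2.1) is unchanged when $\Phi$ is replaced by $-\Phi$.

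We can now prove the theorem of Guo, Lin and Xu.

**Theorem 3.1.** *Let $\mathcal K$ be a nonsingular M-matrix, let $X,Y$ be the minimal nonnegative solutions of (1.1), and put*

$$S=(R+\gamma I)^{-1}(R-\gamma I),\qquad T=(\Lambda+\gamma I)^{-1}(\Lambda-\gamma I).$$

*Suppose that $\gamma>0$ is such that*

$$E_0\le0,\quad F_0\le0,\quad E_0e<0,\quad F_0e<0,\quad S\le0,\quad T\le0. \tag{3.2}$$

*Then Algorithm SDA is well defined, and for all $k\ge0$:*

*(i) $E_k=(I-G_kX)S^{2^k}$, and $E_k\ge0$ if $k\ge1$;*

*(ii) $F_k=(I-H_kY)T^{2^k}$, and $F_k\ge0$ if $k\ge1$;*

*(iii) $I-G_kH_k$ and $I-H_kG_k$ are nonsingular M-matrices;*

*(iv) $0\le H_k\le H_{k+1}\le X$ and $X-H_k=F_kXS^{2^k}$;*

*(v) $0\le G_k\le G_{k+1}\le Y$ and $Y-G_k=E_kYT^{2^k}$.*

*Proof.* Let $\Sigma=(\gamma I-\Omega)(\gamma I+\Omega)^{-1}=-\operatorname{diag}(S,T)$. By (2.8),

$$\begin{aligned}
(\gamma I+\mathcal K)(I+Z)&=(\gamma I+\Omega)+Z(\gamma I-\Omega)=(I+Z\Sigma)(\gamma I+\Omega),\\
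(\gamma I-\mathcal K)(I+Z)&=(\gamma I-\Omega)+Z(\gamma I+\Omega)=(Z+\Sigma)(\gamma I+\Omega).
\end{aligned}$$

Since $P_0(\gamma I+\mathcal K)=\gamma I-\mathcal K$, it follows that

$$P_0(I+Z\Sigma)=Z+\Sigma. \tag{3.3}$$

By (3.2), $P_0\ge0$, $\Sigma\ge0$ and $\Phi_0e>0$. So Theorem 2.1 applies, and it reproduces its own hypotheses with $(\widehat P,\Sigma^2)$ in place of $(P,\Sigma)$. Hence every $P_k$ exists, is nonnegative and satisfies (1.2), with $\rho(N_k)<1$ and $N_k\le N_{k+1}$.

Since $N_k^2=\operatorname{diag}(G_kH_k,H_kG_k)$, we obtain (iii). The even and odd parts of (1.2) are

$$\Phi_k=(I-N_kZ)\Sigma^{2^k},\qquad Z-N_k=\Phi_kZ\Sigma^{2^k}. \tag{3.4}$$

The second equation gives $N_k\le Z$, which completes the inequalities. The four blocks of (3.4) are the equalities in (i), (ii), (iv) and (v), the minus signs in $\Phi_0$ and $\Sigma$ cancelling when $k=0$. ∎

**Remark 3.1.** Theorem 3.1 of [4] also assumes that $Se<0$ and $Te<0$, and that $I-G_0H_0$ and $I-H_0G_0$ are nonsingular M-matrices. We have not used these assumptions. In formulas (3.10) and (3.11) of [4], the middle factors $X$ and $Y$ of (iv) and (v) are missing. This is a misprint: they are present in (3.14) and (3.16) there, and Example 4.1 shows that they are necessary.

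**Remark 3.2.** Every $\gamma$ larger than all diagonal entries of $A$ and $D$ satisfies (3.2). Indeed, $\gamma I-\mathcal K$ and $\gamma I-\Omega$ are then nonnegative with positive diagonals. By Lemma 2.1, so are $(\gamma I+\mathcal K)^{-1}$ and $(\gamma I+\Omega)^{-1}$, and therefore so are the products $P_0$ and $\Sigma$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\rho(S)<1$, $\rho(T)<1$, and*

$$\begin{aligned}
\|E_k\|_1&\le\|S^{2^k}\|_1,&\qquad \|X-H_k\|_1&\le\|X\|_1\|S^{2^k}\|_1\|T^{2^k}\|_1,\\
\|F_k\|_1&\le\|T^{2^k}\|_1,&\qquad \|Y-G_k\|_1&\le\|Y\|_1\|S^{2^k}\|_1\|T^{2^k}\|_1.
\end{aligned}$$

*Thus $E_k\to0$, $F_k\to0$, $H_k\to X$ and $G_k\to Y$ quadratically, that is, with errors $O(\theta^{2^k})$ for some $\theta<1$.*

*Proof.* The first equation of (3.4) gives $0\le\Phi_k\le\Sigma^{2^k}$. This bounds $E_k$ and $F_k$, and (iv) and (v) give the other two bounds. Each eigenvalue $\lambda$ of $R$ or $\Lambda$ has positive real part, so $|\lambda-\gamma|<|\lambda+\gamma|$. Hence $\rho(S),\rho(T)<1$. ∎

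These bounds imply those of [4, Corollary 3.1], so the proof of the results of [4] on convergence is complete. The next theorem is a supplement. It combines Theorem 2.1(i), which involves no signs, with two classical facts that we reprove: nonsingular M-matrices are diagonally stable [1], and Redheffer's product [15], of which (2.2) is a case, preserves contractions.

**Theorem 3.2.** *Let $\mathcal K$ be a nonsingular M-matrix, let $X,Y$ be the minimal nonnegative solutions of (1.1), and let $\gamma>0$ be arbitrary. Then Algorithm SDA is well defined, the four equalities in Theorem 3.1 hold, and $X-H_k$ and $Y-G_k$ are $O(\|S^{2^k}\|_1\|T^{2^k}\|_1)$, where $\rho(S),\rho(T)<1$.*

*Proof.* Choose $u,v>0$ with $\mathcal Kv>0$ and $\mathcal K^Tu>0$, and let $\Theta=\operatorname{diag}(u_i/v_i)$. The symmetric matrix $\Theta\mathcal K+\mathcal K^T\Theta$ has nonpositive off-diagonal entries and maps $v$ to a positive vector. By Lemma 2.1 it is positive definite. In the norm $\|x\|=(x^T\Theta x)^{1/2}$ we therefore have $\|(\gamma I-\mathcal K)x\|<\|(\gamma I+\mathcal K)x\|$ for $x\ne0$, so $\|P_0\|<1$.

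Suppose that $P=\Phi+N$ has $\|P\|<1$. The matrix $J=\operatorname{diag}(I_n,-I_m)$ is an isometry and $N-\Phi=-JPJ$. Thus $\|N\pm\Phi\|<1$, and hence $\rho(N)\le\|N\|<1$. Given $x\ne0$, put $y=(I-N)^{-1}\Phi x$. Then $y=Ny+\Phi x$ and $\widehat Px=Nx+\Phi y$, so

$$\widehat Px\pm y=(N\pm\Phi)(x\pm y).$$

The parallelogram law gives $\|\widehat Px\|^2+\|y\|^2<\|x\|^2+\|y\|^2$, and so $\|\widehat P\|<1$.

Consequently all $P_k$ exist and form a bounded sequence. The derivation of (3.3) did not use (3.2), so Theorem 2.1(i) gives (1.2) and (3.4). In particular,

$$X-H_k=(I-H_kY)T^{2^k}XS^{2^k},\qquad Y-G_k=(I-G_kX)S^{2^k}YT^{2^k}.$$

Finally, $\rho(S),\rho(T)<1$ as in Corollary 3.1. ∎

## 4 An example

**Example 4.1.** Let $m=n=1$, $A=D=5$ and $B=C=4$. Then $X=Y=1/2$, $R=\Lambda=3$ and $\Sigma=\sigma I$, where $\sigma=(\gamma-3)/(\gamma+3)$. Writing $\sigma_k=\sigma^{2^k}$ and solving (1.2) for $P_k$, we get

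$$\Phi_k=\frac{3\sigma_k}{4-\sigma_k^2}\,I,\qquad G_k=H_k=\frac{2(1-\sigma_k^2)}{4-\sigma_k^2}.$$

Condition (3.2) holds exactly when $\gamma>3$, a wider range than the one in Remark 3.2. The iterates converge for all $\gamma>0$, as Theorem 3.2 asserts. Table 1 lists exact values for $\gamma=6$, where $S=-1/3$. Its last two columns differ by the factor $X$ discussed in Remark 3.1.

Table 1: Exact iterates for Example 4.1 with $\gamma=6$

| $k$ | $E_k=F_k$ | $G_k=H_k$ | $X-H_k$ | $F_kS^{2^k}$ |
|---|---|---|---|---|
| 0 | $-9/35$ | $16/35$ | $3/70$ | $3/35$ |
| 1 | $27/323$ | $160/323$ | $3/646$ | $3/323$ |
| 2 | $243/26243$ | $13120/26243$ | $3/52486$ | $3/26243$ |

## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[2] C.-H. Guo, *Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices*, SIAM J. Matrix Anal. Appl., 23 (2001), 225–242.

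[3] G. T. Nguyen and F. Poloni, *Componentwise accurate fluid queue computations using doubling algorithms*, Numer. Math., 130 (2015), 763–792. Numbering refers to arXiv:1406.7301.

[4] X.-X. Guo, W.-W. Lin and S.-F. Xu, *A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation*, Numer. Math., 103 (2006), 393–412. Statements and numbering refer to the preprint version.

[5] C.-H. Guo, B. Iannazzo and B. Meini, *On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 29 (2007), 1083–1100.

[6] W.-G. Wang, W.-C. Wang and R.-C. Li, *Alternating-directional doubling algorithm for M-matrix algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 33 (2012), 170–194.

[7] C.-H. Guo, *On algebraic Riccati equations associated with M-matrices*, Linear Algebra Appl., 439 (2013), 2800–2814.

[8] N. Bean, G. T. Nguyen and F. Poloni, *Doubling algorithms for stationary distributions of fluid queues: a probabilistic interpretation*, arXiv:1801.05981, 2018.

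[9] T.-M. Huang, R.-C. Li and W.-W. Lin, *Structure-Preserving Doubling Algorithms for Nonlinear Matrix Equations*, SIAM, Philadelphia, 2018.

[10] C. Liu, T. Li, J. Xue, R.-C. Li and W.-W. Lin, *A unifying framework for doubling algorithms*, arXiv:2602.07250, 2026.

[11] J. Xue and R.-C. Li, *Highly accurate doubling algorithms for M-matrix algebraic Riccati equations*, Numer. Math., 135 (2017), 733–767.

[12] F. Poloni, *Algorithms for Quadratic Matrix and Vector Equations*, Edizioni della Normale, Pisa, 2011.

[13] S. Albeverio, K. A. Makarov and A. K. Motovilov, *Graph subspaces and the spectral shift function*, Canad. J. Math., 55 (2003), 449–503.

[14] P. C. Waterman, *Matrix-exponential description of radiative transfer*, J. Opt. Soc. Amer., 71 (1981), 410–422.

[15] R. M. Redheffer, *On a certain linear fractional transformation*, J. Math. and Phys., 39 (1960), 269–286.
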